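\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\newtheorem{ass}{Assumption}

\newcommand{\abf}{\mathbf{a}}
\newcommand{\bbf}{\mathbf{b}}
\newcommand{\cbf}{\mathbf{c}}
\newcommand{\Gbf}{\mathbf{G}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\Ecal}{\mathcal{E}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\obs}{\mathrm{obs}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\im}{\mathrm{i}}

\title{Optimal Power of Exact Tests under Interference:\\ A Threshold at Density One Half}
\author{Claude}
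\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under interference, the hypothesis that two exposures give the same outcomes is not sharp, because each assignment reveals the relevant outcomes of only some units. Exact tests usually deal with this by conditioning on a biclique of units and assignments, and earlier studies asked how to choose the biclique. We ask how much power any finite-sample valid test can have. We determine the optimal local power that can be guaranteed over all weakly dependent designs and exposure mappings in which each unit receives one of the two exposures with probability at least $d$. The answer is discontinuous in $d$. For $d>1/2$, an exact test attains the Neyman--Pearson bound on every such design. For $d\le 1/2$, the optimum is strictly smaller and is given by an explicit variational formula. The loss stays bounded as $d\to0$: at level $0.05$ and power $0.8$, it is a factor below $1.5$ in sample size. We also find the limiting power of the best biclique decomposition of a random null exposure graph of density $d$. On that graph, at the same level and power, every conditional randomization test loses a factor of at least $d^{-15}$.
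\end{abstract}

\section{Introduction}
A randomization test controls its type I error for every finite population, with no model for the outcomes. This is especially valuable when units interfere with one another, since the resulting dependence is hard to model. However, hypotheses about spillovers are rarely sharp. If we ask whether untreated units are affected by their neighbors, the hypothesis does not tell us the outcomes that the treated units would have had without treatment.

The standard remedy is a {\it conditional randomization test}, which keeps only a set of units and assignments on which the hypothesis is sharp \citep{Aronow,Athey,Basse}. \cite{Puelz} identified such sets with the bicliques of a {\it null exposure graph}, which made the method available for any design. They closed by asking how much data is lost by conditioning. Building on \cite{Krieger}, \cite{YS} derived a formula for the average power within one biclique and used it to select better bicliques. In both studies the density of the graph has a strong effect on power.

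These studies do not tell us whether the loss comes from the problem or from the method. Conditioning is not the only way to obtain finite-sample validity: \cite{Zhong} compares the observed assignment with each other assignment on the units that the two have in common. To our knowledge, though, the best power among all valid tests has not been determined. Recent work treats related questions. \cite{Gao} prove that exposure models cannot be tested against unrestricted alternatives, and give a consistent test against a linear-in-means model. \cite{Tiwari} give an asymptotically valid specification test for Bernoulli designs, and \cite{Kandiros} develop a minimax theory for estimation.

This paper finds the optimal power as a function of the density $d$. As in \cite{YS}, we require validity for all outcomes and measure power against a constant effect with normal base outcomes. The design may be arbitrary, provided that the exposures obey a law of large numbers. We do not assume independent assignments, a sparse network, or positive joint exposure probabilities. We obtain three results.
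\begin{enumerate}
\item If $d>1/2$, an exact test attains the Neyman--Pearson bound. In the limit, the lack of sharpness costs nothing.
\item If $d\le1/2$, an exact test attains a strictly smaller power $\Ecal(\Theta;1-d)$, defined in \eqref{eq:env}, and there are designs on which no valid test does better. The optimal power thus jumps at $d=1/2$.
\item On a random null exposure graph, the sample size needed by any conditional randomization test is exponential in $1/\alpha$, where $\alpha$ is the level. For biclique tests we find the exact optimum.
\end{enumerate}
The validity of our test is a finite-sample statement, while the statements on power are asymptotic. Our tuning constants are very conservative, so the test shows what is attainable and is not yet a practical procedure.

Section \ref{review} reviews exact tests of a contrast hypothesis. Section \ref{main} gives the optimal power and a test attaining it. Section \ref{comparison} compares it with biclique tests, and Section \ref{conclusion} lists what remains open. All proofs are in the Appendix.

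\section{Exact tests of a contrast hypothesis: a review}\label{review}

\subsection{Notation and valid tests}
There are $N$ units. The assignment $Z^{\obs}$ is drawn from a known distribution $P$ on a finite set, called the design. Unless stated otherwise, $Z,Z',Z_0,Z_1,\dots$ are independent draws from $P$. Under assignment $z$, unit $i$ has a known exposure $f_i(z)$ and an outcome $Y_i(z)$. We fix two exposures $\abf,\bbf$ and write $\cbf$ for any other. Put
\[
A_i(z)=\ind\{f_i(z)=\abf\},\quad B_i(z)=\ind\{f_i(z)=\bbf\},\quad O_i=A_i+B_i,\quad U(z)=\{i:O_i(z)=1\}.
\]
The {\it contrast hypothesis} is
\[
H_0:\ \text{there is $y\in\Rbb^N$ such that $Y_i(z)=y_i$ for all $z$ and all $i\in U(z)$.}
\]
The null exposure graph joins $z$ to the units of $U(z)$. We say that $z$ {\it sees} these units.

\begin{ex}[Spatial interference]\label{spatial}
Let $\abf$ mean that a unit is untreated and has a treated neighbor, and $\bbf$ that it is untreated and has none. Then $U(z)$ is the set of untreated units. A unit is seen with probability above $1/2$ exactly when it is treated with probability below $1/2$.
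\end{ex}

\begin{ex}[Random null exposure graph]\label{random}
Fix $d,b\in(0,1)$, and let $P$ be uniform on a list $z^{(1)},\dots,z^{(m)}$. The $Nm$ exposures $f_i(z^{(j)})$ are drawn independently, equal to $\abf,\bbf,\cbf$ with probabilities $db$, $d(1-b)$, $1-d$. They are then fixed and known. \citet[Section 4.1]{YS} compare decompositions on random graphs with a given density $d$ and balance $b$. In statements about this example, $o_P(1)$ refers to the draw of the graph.
\end{ex}

We fix a level $\alpha\in(0,1)$ throughout.

\begin{defi}[Valid test]
A test is a rejection probability $\varphi(z,y)\in[0,1]$ that depends on $y$ only through $y_{U(z)}$. It is valid, or exact, if $\E[\varphi(Z,y)]\le\alpha$ for every $y\in\Rbb^N$.
\end{defi}

Nothing is lost by ignoring the outcomes outside $U(z)$. The hypothesis leaves them free, separately for each $z$, so a valid test that uses them stays valid when it is replaced by its supremum over them.

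\subsection{Conditional randomization tests and biclique tests}
A biclique is a pair $C=(U,\Zcal)$ with $U\subseteq U(z)$ for all $z\in\Zcal$. A conditional randomization test draws a biclique containing $Z^{\obs}$ from a mechanism $P(C|Z^{\obs})$. It then rejects with a probability $\varphi(Z^{\obs},y;C)$ that depends on $y$ only through $y_U$ and satisfies
\begin{equation}\label{eq:cond}
\sum_z P(z|C)\,\varphi(z,y;C)\le\alpha\quad\text{for all $y$ and $C$.}
\end{equation}
The {\it biclique test} of \cite{Puelz} is a special case. It partitions the assignments into bicliques in advance, and rejects if the randomization p-value within the biclique of $Z^{\obs}$ is at most $\alpha$.

\subsection{Average power}
We evaluate tests under the constant effect model $Y_i(z)=Y_{0,i}+\tau A_i(z)$ for $i\in U(z)$.

\begin{ass}\label{normal}
The base outcomes $Y_{0,i}$ are i.i.d.\ $N(\mu,\sigma^2)$ and independent of the assignment. Here $\mu$ and $\sigma>0$ do not depend on $N$.
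\end{ass}

The average power is $\bar\beta(\varphi)=\E[\varphi(Z,Y_0+\tau A(Z))]$, and $\beta^*$ denotes its supremum over valid tests. Let $\phi_s$ be the $N(0,s)$ density and $\phi=\phi_1$. Let $G$ be a standard normal variable, $\Phi$ its distribution function, and $c_\alpha=\Phi^{-1}(1-\alpha)$. For a sharp hypothesis with $k$ equidistant assignments, \cite{YS} show that the randomization test has average power
\begin{equation}\label{eq:YS}
\Pcal(\Theta,k;\alpha)=\int F_{\mathrm{bin}}\bigl(\lfloor k\alpha\rfloor-1;\,k-1,\,\Phi(t-\Theta)\bigr)\phi(t)\,dt ,
\end{equation}
where $\Theta$ is a standardized effect and $F_{\mathrm{bin}}$ is the binomial distribution function. This is the probability that $\Theta+G_1$ is among the $\lfloor k\alpha\rfloor$ largest of $\Theta+G_1,G_2,\dots,G_k$, for independent standard normal $G_j$.

\section{The optimal power of exact tests}\label{main}

\subsection{Power analysis of exact tests}
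\subsubsection{Derivation of the optimal power}
Each unit comes with a density $d_i\in(0,1]$ and a balance $b_i\in[0,1]$. The natural values are $d_i=P(O_i=1)$ and $b_i=P(A_i=1\,|\,O_i=1)$. We also allow approximations to them, and in Example \ref{random} we take $d_i=d$ and $b_i=b$. Put $\bar A_i=A_i-d_ib_i$ and $\bar B_i=B_i-d_i(1-b_i)$, and define
\[
I=\sum_{i=1}^N d_ib_i(1-b_i),\qquad
\kappa^2=\E\Bigl(\frac{\bar A(Z)\cdot\bar A(Z')}{N}\Bigr)^2+\E\Bigl(\frac{\bar B(Z)\cdot\bar B(Z')}{N}\Bigr)^2 .
\]
Thus $\kappa\ge0$ measures how far two independent assignments are from being orthogonal. We consider sequences of experiments with $N\to\infty$.

\begin{ass}\label{design}
(a) $d_i\ge d$ for all $i$, where $d\in(0,1)$ is fixed. (b) $\liminf I/N>0$. (c) $\kappa\to0$.
\end{ass}

From now on $\tau=\Theta\sigma/\sqrt I$ for a fixed $\Theta>0$. Let $L(t)=e^{\Theta t-\Theta^2/2}$. Define $\Ecal(\Theta;0)=\Phi(\Theta-c_\alpha)$, the Neyman--Pearson bound, and
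\begin{equation}\label{eq:env}
\Ecal(\Theta;s)=\sup_\nu\int\min\bigl\{\phi(t),\ \alpha\,(\nu*\phi_s)(t)\bigr\}L(t)\,dt\qquad(0<s\le1),
\end{equation}
where $\nu$ ranges over the probability measures on $\Rbb$. In the Neyman--Pearson problem the rejection mass $\alpha$ can be placed anywhere under the curve $\phi$. In \eqref{eq:env} it is first blurred by normal noise of variance $s$. Finally, put
\[
s(d)=\begin{cases}0&(d>1/2),\\ 1-d&(d\le1/2).\end{cases}
\]

\begin{thm}[Attainable power]\label{attain}
For every $\varepsilon>0$, the tuning constants of the test $\varphi$ in Algorithm \ref{alg} can be chosen, depending only on $(\alpha,d,\Theta,\varepsilon)$, so that the following hold.
\begin{enumerate}
\item[(i)] The test is valid for every $N$, every design, every exposure mapping, and all inputs $d_i\ge d$ and $b_i$ with $I>0$.
\item[(ii)] Under Assumptions \ref{normal} and \ref{design}, $\liminf\bar\beta(\varphi)\ge\Ecal(\Theta;s(d))-\varepsilon$. This remains true if the normal law is replaced by any fixed law with variance $\sigma^2$ and a finite fourth moment.
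\end{enumerate}
The test does not use $\mu$ or $\sigma$. If $d>1/2$, it does not use $\Theta$ either.
\end{thm}

\begin{thm}[Upper bounds for all valid tests]\label{upper}
Suppose that Assumption \ref{normal} holds.
\begin{enumerate}
\item[(i)] Under Assumption \ref{design}, $\limsup\beta^*\le\Phi(\Theta-c_\alpha)$.
\item[(ii)] In Example \ref{random} with $d\le1/2$ and $3^m=o(N)$, we have $\beta^*\le\Ecal(\Theta;1-d)+o_P(1)$.
\end{enumerate}
\end{thm}

These bounds apply even to tests that know $\mu,\sigma$ and $\tau$. In Example \ref{random} we have $\E\kappa^2\le2/m+2/N$. Letting $m\to\infty$ slowly, we can therefore pick graphs that satisfy both Assumption \ref{design} and the bound in (ii). The two theorems then give our main conclusion.

\begin{cor}[Optimal power]\label{minimax}
Under Assumption \ref{normal}, the minimum of $\liminf\beta^*$ over all sequences of experiments satisfying Assumption \ref{design} is
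\[
\Phi(\Theta-c_\alpha)\quad\text{if } d>1/2,\qquad\qquad \Ecal(\Theta;1-d)\quad\text{if } d\le1/2 .
\]
If $d>1/2$, then $\beta^*\to\Phi(\Theta-c_\alpha)$ along every such sequence.
\end{cor}

\subsubsection{Properties of the optimal power}
The first proposition shows that the jump at $d=1/2$ is real, and that the loss below it is bounded.

\begin{prop}\label{properties}
$\Ecal(\Theta;s)$ is nonincreasing in $s$. For $0<s\le1$ and $\lambda=\sqrt{2\log(1/\alpha)}$,
\[
\Phi(\Theta-\lambda)+\alpha e^{\lambda\Theta}\Phi(-\Theta)\ \le\ \Ecal(\Theta;s)\ <\ \Phi(\Theta-c_\alpha).
\]
\end{prop}

The lower bound is the power obtained from a normal likelihood ratio and the randomized Markov inequality of \cite{Ramdas}. For $\alpha=0.05$ it exceeds $0.8$ at $\Theta=3$, while the Neyman--Pearson bound reaches $0.8$ at $\Theta\approx2.49$. The ratio of the sample sizes is thus below $1.5$, however small the fixed density is.

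Theorem \ref{upper}(ii) uses lists of at most logarithmic length. A strict loss also occurs on much longer lists, even when the assignments are exactly orthogonal.

\begin{prop}\label{long}
Let $d<1/2$ be rational. There are $c>0$ and, for infinitely many $N$, experiments with $d_i=d$, $b_i=1/2$ and $P$ uniform on $m\ge N^{c/\log\log N}$ assignments, such that $\bar A(z)\cdot\bar A(z')=\bar B(z)\cdot\bar B(z')=0$ for $z\ne z'$ and, under Assumption \ref{normal}, $\beta^*\le\Ecal(\Theta;1/2)$.
\end{prop}

Above the threshold the Neyman--Pearson bound is attained, but no test approaches it quickly on all designs.

\begin{prop}\label{slow}
Consider Example \ref{random} with any $d\in(0,1)$, under Assumption \ref{normal}. There is $c=c(\alpha,\Theta,d)>0$ such that, for every sufficiently large fixed $m$,
\[
\beta^*\le\Phi(\Theta-c_\alpha)-c/\log m+o_P(1)\qquad(N\to\infty).
\]
\end{prop}

\subsubsection{Scope of the assumptions}
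Assumption \ref{design}(c) is equivalent to a law of large numbers: $w\cdot\bar A(Z)/N$ and $w\cdot\bar B(Z)/N$ tend to zero in mean square, uniformly over $w\in[-1,1]^N$. One direction is Lemma \ref{lln}, and the other follows by conditioning on $Z'$. In particular, the numbers $d_i$ and $d_ib_i$ must be close to the true probabilities for most units. With the true probabilities,
\[
\kappa^2=N^{-2}\sum_{i,j}\bigl\{\mathrm{Cov}(A_i,A_j)^2+\mathrm{Cov}(B_i,B_j)^2\bigr\}.
\]
So (c) holds whenever only $o(N^2)$ pairs of units have dependent exposures, a condition used for consistent estimation by \cite{AS}. This covers Example \ref{spatial} under Bernoulli or independent cluster randomization, as long as the neighborhoods of most pairs of units meet no common cluster.

The assumption is also stable under changes of design that destroy independence. Keep $d_i$ and $b_i$ fixed. Rerandomization with any acceptance rule of probability $p$ multiplies $\kappa$ by at most $1/p$. Replacing $P$ by the empirical distribution of $m$ independent draws increases $\kappa^2$ by at most $2/m$ in expectation.

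\subsection{A test attaining the optimal power}
Define
\[
x_i(z)=\frac{A_i(z)-b_iO_i(z)}{\sqrt I},\qquad h_i(z)=1-\frac{O_i(z)}{d_i},\qquad
v_k=\frac1I\sum_i d_ib_i(1-b_i)\Bigl(\frac{1-d_i}{d_i}\Bigr)^k .
\]
Then $v_0=1$ and $v_k\le q^k$, where $q=(1-d)/d$. For standardized outcomes $y$, we would like to compare $T(z)=x(z)\cdot y$ with a normal quantile. This is not valid for all $y$. Nor can we check the law of $T(Z)$ directly, since it involves unseen outcomes. We check related quantities instead. Let
\begin{align*}
W_k(z_0,\dots,z_k)&=\sum_i y_i\,x_i(z_0)\,h_i(z_1)\cdots h_i(z_k),\\
V_k(z;z_0,\dots,z_k)&=W_k(z_0,\dots,z_k)-W_{k+1}(z_0,\dots,z_k,z).
\end{align*}
We have $W_0=T$. Both $x(z)$ and $1-h(z)$ vanish outside $U(z)$. Hence, after observing $z$, we know the whole arrays $W_k(z,\cdot)$ and $V_k(z;\cdot)$. For typical outcomes they resemble arrays of independent normal variables, with variances $v_k$ and $v_k+v_{k+1}$ respectively.

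We measure the resemblance as follows. For an array $F(z_1,\dots,z_k)$, a variance $v$ and a frequency $t$, put $K=e^{\im tF}-e^{-t^2v/2}$. If $k=1$, let $D_t(F,v)=|\E K(Z_1)|$. If $k\ge2$, let
\[
D_t(F,v)=\Bigl(\E\Bigl|\E_{Z_1}\bigl[K(Z_1,\dots,Z_{k-1},Z_k)\,\overline{K(Z_1,\dots,Z_{k-1},Z_k')}\bigr]\Bigr|\Bigr)^{1/2},
\]
where $\E_{Z_1}$ integrates over $Z_1$ only. This is a version of the codegree criterion for quasi-random graphs \citep{CGW}. For a depth $n\ge2$ and a cutoff $t_0$, set
\[
\Gamma(z,y)=\int_{-t_0}^{t_0}\Bigl\{D_t\bigl(W_n(z,\cdot),v_n\bigr)+\sum_{k=0}^{2n-1}D_t\bigl(V_k(z;\cdot),v_k+v_{k+1}\bigr)\Bigr\}dt .
\]

The outcomes must also be standardized in a way on which different assignments agree. We use the standard device of rounding to a randomly shifted grid. Let $r=N^{-1/2}(\kappa+1/N)^{-1/4}$, and let $u$ be uniform on $[0,1]$. Take the mean and standard deviation of the outcomes on $U(z)\cap U(z')$, or $(0,0)$ if this set is empty. Let $\vartheta(z,z')$ be the pair obtained by replacing each with the next strictly larger point of the grid $\{r(j+u):j\text{ an integer}\}$.

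\begin{algorithm}[H]
\caption{Exact test without conditioning}\label{alg}
\begin{algorithmic}[1]
\Require design, exposures, $(d_i,b_i)$, data $(Z^{\obs},Y^{\obs})$, function $\chi\ge0$, constants $n,t_0,\delta,\eta$
\Ensure decision on $H_0$
\State Draw $u$, and set $(\tilde\mu,\tilde\sigma)\leftarrow\vartheta(Z^{\obs},Z^{\obs})$.
\State If $P\{z':\vartheta(Z^{\obs},z')\ne(\tilde\mu,\tilde\sigma)\}>\eta$, stop without rejecting.
\State Set $y_i\leftarrow(Y_i^{\obs}-\tilde\mu)/\tilde\sigma$ for $i\in U(Z^{\obs})$.
\State If $\Gamma(Z^{\obs},y)>\delta$, stop without rejecting.
\State Reject with probability $\min\{1,\chi(T(Z^{\obs}))\}$.
\end{algorithmic}
\end{algorithm}

For $d>1/2$, the function $\chi$ approximates $\ind\{t>c_\alpha\}$. For $d\le1/2$, it approximates $\alpha(\nu*\phi_{1-d})/\phi$ with a nearly optimal $\nu$.

The idea behind validity is as follows. If the assignments that pass the check have probability at most $\alpha$, there is nothing to prove. Otherwise we can combine what several of them have verified, although only one is ever observed. Since $V_k=W_k-W_{k+1}$, normality of $V_k$ and conditional normality of $W_{k+1}$ give normality of $W_k$ by deconvolution. If $d>1/2$, then $q<1$ and the variances decay geometrically. We can then start at a deep level, where the statistic is almost zero, and work back to $W_0=T$. If $d\le1/2$, we can control only the law of $V_0$, a noisy version of $T$, and this is the source of the blur in \eqref{eq:env}. The ratio $(1-d)/d$ also produces a transition at $1/2$ in lossy population recovery \citep{PSW}, an estimation problem with independent samples.

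The expectations over $P$ need not be computed. As in the subsampled biclique test of \cite{Puelz}, draw $m-1$ further assignments. Then run Algorithm \ref{alg}, with the same $(d_i,b_i)$, for the empirical distribution of these and $Z^{\obs}$. Given the unordered sample, $Z^{\obs}$ has this distribution, so the test is still exact. Its limiting power is unchanged if $m\to\infty$ at any rate, because Assumption \ref{design} is preserved in probability. For fixed tuning constants, the cost is $Nm^{O(1)}$ operations and one univariate integral.

\section{Comparison with biclique tests}\label{comparison}

\subsection{The best biclique decomposition}
In Example \ref{random}, any $k$ assignments have about $Nd^k$ units in common. \cite{Guo} use biclique sizes in random graphs in a similar way to study a permutation test with missing data. Here they lead to a bound for all conditioning mechanisms, and to the exact optimum over decompositions.

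\begin{thm}[Power of conditional tests]\label{biclique}
Consider Example \ref{random} with $m\to\infty$ and $\log m=o(N)$, under Assumption \ref{normal}. Put $\Theta_k=\Theta d^{(k-1)/2}$.
\begin{enumerate}
\item[(i)] The supremum of the average power over all conditional randomization tests is at most
\[
\max_{k\ge1}\ \min\{k\alpha,\ \Phi(\Theta_k-c_\alpha)\}+o_P(1).
\]
\item[(ii)] The supremum of the average power of the biclique test, over all decompositions and test statistics, is $\sup_{k\ge1}\Pcal(\Theta_k,k;\alpha)+o_P(1)$. The value $\Pcal(\Theta_k,k;\alpha)$ is attained in the limit by cutting the list into consecutive blocks of size $k$.
\end{enumerate}
\end{thm}

On this graph, therefore, a search for good bicliques gains nothing in the limit beyond the choice of their size.

\subsection{Comparison of power}
By Theorem \ref{biclique}(i), a conditional test can reach limiting power $\beta>\alpha$ only if $\Theta_k\ge c_\alpha+\Phi^{-1}(\beta)$ for some $k\ge\beta/\alpha$. Since $\Theta^2$ is proportional to $N$, it needs at least $d^{\,1-\beta/\alpha}$ times the sample size given by the Neyman--Pearson bound. Table \ref{table} compares this with Theorem \ref{attain} and Proposition \ref{properties}. Almost all of the loss comes from conditioning.

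\begin{table}[htbp]
\caption{Limiting sample size relative to the Neyman--Pearson bound, at level $0.05$ and power $0.8$, in the setting of Theorem \ref{biclique}.}\label{table}
\centering
\begin{tabular}{l|ccccc}
density $d$ & 0.9 & 0.8 & 0.6 & 0.5 & 0.2\\ \hline
any conditional randomization test & $>4.8$ & $>28$ & $>2\times10^3$ & $>3\times10^4$ & $>3\times10^{10}$\\
Algorithm \ref{alg} ($\varepsilon\to0$) & 1 & 1 & 1 & $<1.5$ & $<1.5$
\end{tabular}
\end{table}

The first row concerns random lists of $e^{o(N)}$ assignments, such as those given to a biclique search. A structured design with exponentially many assignments can admit better conditional tests. The second row holds for every design satisfying Assumption \ref{design}.

\section{Conclusion}\label{conclusion}
We have found the best local power that exact tests of a contrast hypothesis can guarantee over weakly dependent designs of a given density. It equals the Neyman--Pearson bound above density one half, drops at one half, and stays within a constant factor in sample size at every lower density. On random lists of assignments, no choice of bicliques comes close to it at usual levels.

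Several questions remain. The first is to find a test that recovers most of this power at moderate sample sizes. Proposition \ref{slow} suggests that such a test should accept a small fixed loss. Second, for $d\le1/2$, Corollary \ref{minimax} describes the worst design, and particular designs can allow more power. Our least favorable examples contain many pairs of units that only one assignment sees together, and we have not characterized the designs on which a loss occurs. Finally, we have not treated densities that tend to zero with $N$, or covariate adjustment.

\appendix
\section{Proofs}

\subsection{Proofs of theorems and propositions}

\begin{proof}[Proof of Theorem \ref{attain}]
{\it Step 1: choice of $\chi$.}
If $d>1/2$, take a smooth compactly supported $\psi:\Rbb\to[0,1]$ that vanishes on $[c_\alpha+\varepsilon,\infty)$ and has $\E\psi(G)>1-\alpha$. Put $\chi=1-\psi$ and $\alpha'=\E\chi(G)$.

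If $d\le1/2$, put $\chi=\alpha'(\nu*\phi_{s'})/\phi$. Here $\nu$ is finitely supported and nearly optimal in \eqref{eq:env} for $s=1-d$, the number $s'\in(1-d,1)$ is close to $1-d$, and $\alpha'<\alpha$ is close to $\alpha$. Completing the square gives
\[
\chi(t)=\sum_ja_j\phi_{q'}(t-t_j),\qquad a_j>0,\qquad q'=s'/(1-s')>q.
\]
Put $\psi(t)=\sum_ja_j\phi_{q'-v_1}(t-t_j)$, so that $\psi\ge0$ and $\chi=\psi*\phi_{v_1}$.

In both cases (in the second, by dominated convergence) we can arrange that
\begin{equation}\label{eq:chi}
\E\chi(G)=\alpha'\in(0,\alpha),\qquad \E\min\{1,\chi(\Theta+G)\}\ge\Ecal(\Theta;s(d))-\varepsilon .
\end{equation}
Write $\psi(w)=\int\hat\psi(t)e^{\im tw}dt$. Then $|\hat\psi|$ has a bounded integrable majorant that does not depend on the experiment. In the second case a multiple of $e^{-(q'-q)t^2/2}$ will do.

Put $\eta=(\alpha-\alpha')/3$. Fix $y\in\Rbb^N$ and let $R=\{z:\Gamma(z,y)\le\delta\}$. In Steps 2--4 we choose $t_0,n,\delta$, independently of $y$ and of the experiment, so that
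\begin{equation}\label{eq:core}
\E\bigl[\ind_R(Z)\min\{1,\chi(T(Z))\}\bigr]\le\alpha'+\eta .
\end{equation}

{\it Step 2: consequences of the check.}
We may assume $P(R)>\alpha'$. Then $Q=P(\cdot|R)$ satisfies $Q\le P/\alpha'$. In Steps 2--4, $Z_1,Z_2,\dots$ are independent draws from $Q$, and $Z_0$ is independent of them with law $P$ or $Q$, as indicated. Let $\E_k$ integrate over $Z_k$ only, and put $\gamma_k=e^{-t^2v_k/2}$.

Let $\zeta(t)$ be $(\alpha')^{-2n}$ times the $Q$-average of the integrand of $\Gamma$. Then
\begin{equation}\label{eq:zeta}
\int_{-t_0}^{t_0}\zeta(t)\,dt\le(\alpha')^{-2n}\delta .
\end{equation}
Applying Lemma \ref{box} for each $z\in R$ and averaging over $z\sim Q$ gives
\begin{align}
\E\bigl|\E_k e^{\im tV_k(Z_{k+1};Z_0,\dots,Z_k)}-\gamma_k\gamma_{k+1}\bigr|&\le\zeta(t)\qquad(0\le k<2n),\label{eq:V}\\
\E\bigl|\E_n e^{\im tW_n(Z_0,\dots,Z_n)}-\gamma_n\bigr|&\le\zeta(t).\label{eq:W}
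\end{align}
Here \eqref{eq:V} holds for $Z_0\sim P$, and also for $Z_0\sim Q$ if $k\ge1$. Inequality \eqref{eq:W} holds for $Z_0\sim Q$.

We use two elementary facts. First, if $|\E e^{\im tX}-e^{-t^2v/2}|\le\zeta$, then
\begin{equation}\label{eq:small}
\E|e^{\im tX}-1|\le(2-2\,\mathrm{Re}\,\E e^{\im tX})^{1/2}\le|t|\sqrt v+\sqrt{2\zeta}.
\end{equation}
Second, let $X,X'$ be functions of independent variables that include $Z_k$ and $Z_{k+1}$, and suppose that $X$ does not involve $Z_{k+1}$. Then
\[
\gamma_{k+1}(\E_ke^{\im tX}-\gamma_k)=\E_{k+1}\bigl[\E_ke^{\im t(X-X')}-\gamma_k\gamma_{k+1}\bigr]-\E_k\bigl[e^{\im tX}(\E_{k+1}e^{-\im tX'}-\gamma_{k+1})\bigr],
\]
and hence
\begin{equation}\label{eq:deconv}
\gamma_{k+1}\E\bigl|\E_ke^{\im tX}-\gamma_k\bigr|\le\E\bigl|\E_ke^{\im t(X-X')}-\gamma_k\gamma_{k+1}\bigr|+\E\bigl|\E_{k+1}e^{\im tX'}-\gamma_{k+1}\bigr| .
\end{equation}

{\it Step 3: the case $d>1/2$.}
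Let $Z_0\sim P$. The check says nothing about units that $R$ does not see, so we first remove them. Let $Z^*=(Z_1^*,\dots,Z_n^*)$ be further independent draws from $Q$, and put
\[
X_k=W_k(Z_0,\dots,Z_k)-W_{k+n}(Z_0,\dots,Z_k,Z^*)\qquad(0\le k\le n).
\]
Each $W_k$ is symmetric in its arguments after the first. Therefore
\begin{align}
X_k-X_{k+1}&=V_k(Z_{k+1};Z_0,\dots,Z_k)-V_{k+n}(Z_{k+1};Z_0,\dots,Z_k,Z^*)\qquad(k<n),\label{eq:diff}\\
X_n&=\sum_{j=0}^{n-1}V_{n+j}(Z^*_{j+1};Z_0,\dots,Z_n,Z_1^*,\dots,Z_j^*).\label{eq:base}
\end{align}
Put $\Xi_j=|t|\sqrt{2q^j}+\sqrt{2\zeta(t)}$. By \eqref{eq:V} and \eqref{eq:small}, every $V_j$ in these displays satisfies $\E|e^{\im tV_j}-1|\le\Xi_j$.

Let $\Delta_k=\E|\E_ke^{\im tX_k}-\gamma_k|$. The function $w\mapsto|e^{\im tw}-1|$ is subadditive, so \eqref{eq:base} gives
\[
\Delta_n\le\sum_{j=n}^{2n-1}\Xi_j+t^2q^n/2 .
\]
From \eqref{eq:deconv}, \eqref{eq:diff} and \eqref{eq:V} we get
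\[
\gamma_{k+1}\Delta_k\le\zeta(t)+\Xi_{k+n}+\Delta_{k+1}\qquad(0\le k<n).
\]
Since $q<1$, we have $\prod_{k\ge1}\gamma_k^{-1}\le\exp\{t^2q/(2-2q)\}$. Iterating, we find for $|t|\le t_0$ that
\begin{equation}\label{eq:Delta}
\Delta_0+\Xi_n\le C\bigl\{q^{n/2}+n\sqrt{\zeta(t)}+n\zeta(t)\bigr\},
\end{equation}
where $C$ depends only on $q$ and $t_0$.

Now $T(Z_0)-X_0=W_n(Z_0,Z^*)$. By \eqref{eq:W} and \eqref{eq:small}, $\E[\ind_R(Z_0)|e^{\im tT(Z_0)}-e^{\im tX_0}|]\le\Xi_n$. As $\chi=1-\psi\ge0$ and $\gamma_0=e^{-t^2/2}$, it follows that
\begin{align*}
\E[\ind_R(Z_0)\chi(T(Z_0))]&\le\E\chi(X_0)+\E\bigl[\ind_R(Z_0)|\psi(T(Z_0))-\psi(X_0)|\bigr]\\
&\le\alpha'+4\int_{|t|>t_0}|\hat\psi|\,dt+\int_{-t_0}^{t_0}|\hat\psi|(\Delta_0+\Xi_n)\,dt .
\end{align*}
Choose $t_0$ so that the middle term is at most $\eta/3$. Next choose $n\ge2$ so that the term $q^{n/2}$ in \eqref{eq:Delta} contributes at most $\eta/3$. Finally, by \eqref{eq:zeta} and the Cauchy--Schwarz inequality, choose $\delta$ so that the rest contributes at most $\eta/3$. This proves \eqref{eq:core}.

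{\it Step 4: the case $d\le1/2$.}
Take $n=2$, and first let $Z_0\sim Q$. Apply \eqref{eq:deconv} with $k=1$, $X=W_1(Z_0,Z_1)$ and $X'=W_2(Z_0,Z_1,Z_2)$. By \eqref{eq:V} and \eqref{eq:W},
\[
\E\bigl|\E_1e^{\im tW_1(Z_0,Z_1)}-\gamma_1\bigr|\le2\zeta(t)/\gamma_2 .
\]
We have $V_0(Z_1;Z_0)=T(Z_0)-W_1(Z_0,Z_1)$ and $\chi(w)=\int\hat\psi(t)\gamma_1e^{\im tw}dt$. Hence
\[
\E\bigl|\chi(T(Z_0))-\E_1\psi(V_0(Z_1;Z_0))\bigr|\le\int|\hat\psi|\min\{2,2\zeta/\gamma_2\}\,dt .
\]
Now let $Z_0\sim P$. Since $\int\hat\psi\gamma_0\gamma_1dt=\E\chi(G)=\alpha'$, inequality \eqref{eq:V} with $k=0$ gives
\[
\E\psi(V_0(Z_1;Z_0))\le\alpha'+\int|\hat\psi|\min\{2,\zeta\}\,dt.
\]
Combining the last two displays and using $\psi\ge0$, we obtain
\[
\E[\ind_R(Z_0)\chi(T(Z_0))]\le\alpha'+4\int_{|t|>t_0}|\hat\psi|\,dt+3e^{t_0^2q^2/2}\int_{-t_0}^{t_0}|\hat\psi|\zeta\,dt .
\]
Choosing $t_0$ and then $\delta$ proves \eqref{eq:core}.

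{\it Step 5: standardization.}
Fix $u$ and the outcomes under $H_0$. Then $\vartheta(z,z')$ is symmetric. Let $S$ be the set of assignments that pass line 2 of the algorithm, and assume $P(S)>0$. If $z,z'\in S$ and $\vartheta(z,z)\ne\vartheta(z',z')$, then $\vartheta(z,z')$ differs from at least one of these two values. Such pairs therefore have $P\times P$-measure at most $2\eta P(S)$. So some $z^\circ\in S$ satisfies
\[
P\{z\in S:\vartheta(z,z)\ne\vartheta(z^\circ,z^\circ)\}\le2\eta .
\]
All the remaining assignments in $S$ use one standardized vector $y$, to which \eqref{eq:core} applies. The rejection probability is at most $\alpha'+3\eta=\alpha$. This proves (i).

{\it Step 6: power.}
All assignments are again drawn from $P$, and $Z$ is the observed one. By Lemma \ref{lln}, $|U(Z)\cap U(Z')|\ge d^2N/2$ with probability tending to one. Also $\tau=O(N^{-1/2})$, and the fourth moment is finite. So the sample means and standard deviations on $U(Z)$ and on $U(Z)\cap U(Z')$ are within $O_P(N^{-1/2})$ of $(\mu,\sigma)$.

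Since $\sqrt N r\to\infty$ and $u$ is independent of the data, both pairs are rounded to the same point $(\mu_N,\sigma_N)$ as $(\mu,\sigma)$, with probability tending to one. By Markov's inequality, line 2 is passed with probability tending to one. It remains to study lines 4 and 5 for
\[
y=\{\sigma\epsilon+(\mu-\mu_N)\ind+\tau A(Z)\}/\sigma_N,\qquad\epsilon=(Y_0-\mu\ind)/\sigma ,
\]
where $|\mu_N-\mu|$ and $|\sigma_N-\sigma|$ are at most $r\le N^{-1/4}$.

Each of $T(Z)$, $W_n(Z,Z_1,\dots,Z_n)$ and $V_k(Z;Z_0,\dots,Z_k)$ has the form $w\cdot y$. Here $\sqrt Nw_i$ is a product of bounded functions of the exposures of unit $i$ under independent assignments. In the sense of Lemma \ref{lln}, $x_i$ and $h_i$ have nominal mean zero. That lemma gives $w\cdot\ind=O_P(\sqrt{N\kappa})$, so that $(\mu-\mu_N)\,w\cdot\ind=O_P(\kappa^{1/4})$. It also shows that $\tau w\cdot A(Z)$ tends in probability to $\Theta\sigma$ for $T$, and to zero for $W_n$ and $V_k$. Thus
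\[
T(Z)=\Theta+x(Z)\cdot\epsilon+o_P(1),
\]
and the other statistics equal $w\cdot\epsilon+o_P(1)$. By Taylor expansion,
\begin{equation}\label{eq:clt}
\E e^{\im w\cdot\epsilon}-e^{-\|w\|^2/2}\to0
\end{equation}
uniformly over deterministic $w$ with $\max_i|w_i|\le C'/\sqrt N$, for any fixed $C'$. Since $\|x(Z)\|^2\to1$ in probability, $T(Z)$ converges in law to $\Theta+G$.

Let $F$ be one of the arrays in $\Gamma$, with target variance $v$ and $k\ge2$ arguments. By Jensen's inequality,
\[
\E D_t(F,v)^4\le\E\bigl[K(Z_1,\ldots,Z_k)\,\overline{K(Z_1,\ldots,Z_k')}\ \overline{K(Z_1',\ldots,Z_k)}\,K(Z_1',\ldots,Z_k')\bigr],
\]
where the middle arguments are shared. By Lemma \ref{lln}, the four coefficient vectors have squared norms $v+o_P(1)$. Their inner products are $o_P(1)$, because any two of them differ in an argument that enters through a factor of nominal mean zero.

Expand the product into exponentials, and apply \eqref{eq:clt} conditionally on the assignments. The expectation differs by $o(1)$ from its value for four independent $N(0,v)$ variables, which is zero. For $k=1$, the same argument with two factors gives $\E D_t^2\to0$. Since $D_t\le2$, dominated convergence gives $\E\Gamma\to0$. So line 4 is passed with probability tending to one, and $\bar\beta(\varphi)\to\E\min\{1,\chi(\Theta+G)\}$. With \eqref{eq:chi}, this proves (ii).
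\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
(i) Write $b$ for the vector $(b_i)$, and put $\alpha_z=\E\varphi(z,Y_0+\tau b)$. Validity gives $\E\alpha_Z\le\alpha$. On $U(z)$, the means of $Y_0+\tau A(z)$ and $Y_0+\tau b$ differ by $\sigma\Theta x(z)$. By the Neyman--Pearson lemma, the power at $z$ is at most $\Phi(\Phi^{-1}(\alpha_z)+\Theta\|x(z)\|)$. We have $\|x(Z)\|\to1$ in probability, and $p\mapsto\Phi(\Phi^{-1}(p)+\Theta)$ is increasing and concave. Jensen's inequality completes the proof.

(ii) We reduce the problem to the Gaussian model of Lemma \ref{dual}. The reduction holds for every $d\in(0,1)$.

Call $(f_i(z^{(j)}))_{j\le m}$ the pattern of unit $i$. Let $\pi$ be its law on $\{\abf,\bbf,\cbf\}^m$, and let $N_\omega$ be the number of units with pattern $\omega$. Put $\Hcal=L^2(\pi)$ and $o_j(\omega)=\ind\{\omega_j\ne\cbf\}$. Let $\Pi_j$ be multiplication by $o_j$, and define the unit vectors
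\[
x^{(j)}(\omega)=\frac{\ind\{\omega_j=\abf\}-b\,o_j(\omega)}{\sqrt{db(1-b)}} .
\]
Given $w\in\Hcal$, give each unit $i$ with pattern $\omega$ the outcome
\[
y_i=\mu+\tau b+\sigma\bigl\{w(\omega)\sqrt{\pi(\omega)/N_\omega}+\epsilon_i-\bar\epsilon_\omega\bigr\}.
\]
Here the $\epsilon_i$ are i.i.d.\ standard normal, and $\bar\epsilon_\omega$ is their mean over the units with pattern $\omega$. For a valid test $\varphi$, put $\varphi_j(w)=\E_\epsilon\varphi(z^{(j)},y)$. Then $\varphi_j(w)$ depends only on $\Pi_jw$, and $m^{-1}\sum_j\varphi_j\le\alpha$ everywhere.

Let $\Gbf$ be a standard Gaussian vector in $\Hcal$. If $w=\Gbf+\Theta x^{(j)}$, the $y_i$ are independent normal variables with variance $\sigma^2$. For $i\in U(z^{(j)})$ the mean is $\mu+\tau b+\tau(A_i(z^{(j)})-b)\sqrt{N\pi(\omega)/N_\omega}$. The squared distance from the mean vector under the alternative is therefore at most
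\[
\tau^2\sum_\omega\bigl(\sqrt{N\pi(\omega)}-\sqrt{N_\omega}\bigr)^2\le\tau^2\sum_\omega\frac{(N_\omega-N\pi(\omega))^2}{N\pi(\omega)} .
\]
Its expectation is at most $\tau^23^m\to0$. Hence, uniformly over tests,
\[
\bar\beta(\varphi)=m^{-1}\sum_j\E\varphi_j(\Gbf+\Theta x^{(j)})+o_P(1).
\]

Let $\Hcal_j$ consist of the functions $x^{(j)}F$, where $F$ is a function of $(o_l)_{l\ne j}$. Given $o_j$ and $(\omega_l)_{l\ne j}$, the function $x^{(j)}$ has mean zero. So the spaces $\Hcal_j$ are mutually orthogonal. They are invariant under every $\Pi_l$, and $\Pi_j$ is the identity on $\Hcal_j$. The map $F\mapsto x^{(j)}F$ is an isometry from the space of Lemma \ref{cube} onto $\Hcal_j$, and it sends the constant $1$ to $x^{(j)}$. If $d\le1/2$, Lemma \ref{cube} verifies the hypothesis of Lemma \ref{dual} with $s=1-d$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{properties}]
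For $s'>s>0$ we have $\nu*\phi_{s'}=(\nu*\phi_{s'-s})*\phi_s$, which gives monotonicity on $(0,1]$. Taking $s=1$ and $\nu$ the point mass at $\lambda$ gives the value $\E\min\{1,e^{\lambda(\Theta+G-\lambda)}\}$. This equals the stated lower bound.

Each function $F=\min\{\phi,\alpha\,\nu*\phi_s\}$ is $(1/s)$-Lipschitz, with $0\le F\le\phi$ and $\int F\le\alpha$. By the Arzel\`a--Ascoli theorem and dominated convergence, $\int FL$ attains its maximum over all functions with these properties. By the Neyman--Pearson lemma, $\int FL\le\Phi(\Theta-c_\alpha)$, with equality only if $F=\phi\ind\{t>c_\alpha\}$ almost everywhere. This is impossible for a continuous $F$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{long}]
We adapt the construction of large induced matchings by \cite{Fischer}. \cite{FHS} show that the number of such matchings changes abruptly when each covers half of the vertices, which is a combinatorial counterpart of our threshold.

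Let $\ell$ be a large integer such that $2d\ell$ is an integer, and fix an integer $a>2/(1-2d)$. There are $m=\lfloor e^{c_1\ell}\rfloor$ vectors $e_j\in\{0,1\}^{a\ell}$ with $e_j\cdot e_j=\ell$ and $e_j\cdot e_l\le(1-2d)\ell$ for $j\ne l$, where $c_1>0$ does not depend on $\ell$. Indeed, place a single one at random in each of $\ell$ blocks of length $a$, and apply Hoeffding's inequality and a union bound.

A {\it site} is a pair $(p,\iota)$, where $p$ is a vector of $a\ell$ residues modulo $2\ell$ and $\iota\in\{0,1\}$. Let $E_j$ be the set of sites for which $p\cdot e_j+\iota\ell$ lies in $\{0,\dots,2d\ell-1\}$ modulo $2\ell$. For a uniform site, these events have probability $d$. They are pairwise independent, since each of $e_j,e_l$ has a one where the other has a zero.

Pair $(p,0)$ with $(p+e_j,1)$. This leaves $p\cdot e_j+\iota\ell$ unchanged modulo $2\ell$, so it divides $E_j$ into $M$ pairs, say. For $l\ne j$, it changes $p\cdot e_l+\iota\ell$ by an amount in $[\ell,2\ell-2d\ell]$. Hence $E_l$ contains at most one member of each pair.

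Take a Sylvester--Hadamard matrix of order $m'\in(m,2m]$, and let $H_1,\dots,H_m$ be distinct nonconstant rows. Put $m'$ units at each site. Under $z^{(j)}$, the $k$th unit at a site of $E_j$ has exposure $\abf$ if $H_{jk}=1$ and $\bbf$ otherwise. All other units have exposure $\cbf$. Then $N=2(2\ell)^{a\ell}m'$, so $m\ge N^{c/\log\log N}$. The stated orthogonality follows from the pairwise independence of the $E_j$ and the orthogonality of the rows.

We apply Lemma \ref{dual} to $w=(y-(\mu+\tau/2)\ind)/\sigma\in\Rbb^N$. Let $\Pi_j$ be multiplication by $O(z^{(j)})$, and let $x^{(j)}=x(z^{(j)})$. Let $\Hcal_j$ consist of the vectors that are a multiple of $H_j$ at each site of $E_j$ and vanish elsewhere. These spaces are mutually orthogonal and invariant under every $\Pi_l$. The space $\Hcal_j$ has orthonormal coordinates indexed by $E_j$, in which $x^{(j)}=(2M)^{-1/2}(1,\dots,1)$.

Suppose $g\ge0$ and $g*\phi_{1/2}\le1$. Choose one site from each pair, and let $w'\in\Rbb^M$ be the corresponding coordinates. Under the measure $g(\langle w,x^{(j)}\rangle)\Ncal(dw)$, the vector $w'$ has density
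\[
\bar g(w')=(g*\phi_{1/2})\Bigl((2M)^{-1/2}\sum_kw'_k\Bigr)\le1
\]
with respect to the standard Gaussian measure $\Ncal$. This density is the same for every choice of sites. Add the measure obtained from $(1-\bar g(w'))\Ncal(dw')$ by giving the value $w'_k$ to both sites of the $k$th pair. The sum is a probability measure under which every choice of one site per pair is standard Gaussian. So $g$ can be hidden, and Lemma \ref{dual} applies with $s=1/2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{slow}]
We use the Gaussian model from the proof of Theorem \ref{upper}(ii), and the function $\bar\varphi$ from the proof of Lemma \ref{dual}. Let $\xi=\{4\log m/(1-d)\}^{1/2}$, with $m$ so large that $\xi\ge\Theta$. Put
\[
g(t)=1+\frac{\Theta}{2\xi}\sin\bigl(\xi(t-c_\alpha)\bigr).
\]
Both $g*\phi_{1-d}$ and $\E g(G)$ lie within $m^{-2}/2$ of $1$.

Draw the component of $w$ in each $\Hcal_j$ independently, with density $g(\langle w,x^{(j)}\rangle)/\E g(G)$ relative to the Gaussian law. Let the remaining component be standard Gaussian. By \eqref{eq:view}, the image of the $j$th component under $\Pi_l$, $l\ne j$, has density at least $1-m^{-2}$ relative to its Gaussian law. So $\Pi_jw$ has relative density at least $(1-m^{-2})^mg(\langle w,x^{(j)}\rangle)$. Validity then gives $\int\bar\varphi g\phi\le\alpha+O(1/m)$.

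Since $|e^{\Theta t}-1|\ge\min\{\Theta|t|,1\}/2$, the function $L-L(c_\alpha)g$ is nonnegative to the right of $c_\alpha$ and nonpositive to the left. Therefore
\begin{align*}
\int\bar\varphi L\phi&\le L(c_\alpha)\int\bar\varphi g\phi+\int_{c_\alpha}^\infty\{L-L(c_\alpha)g\}\phi\\
&\le\Phi(\Theta-c_\alpha)-\frac{\Theta L(c_\alpha)}{2\xi}\int_{c_\alpha}^\infty\sin\bigl(\xi(t-c_\alpha)\bigr)\phi(t)\,dt+O(1/m).
\end{align*}
Integration by parts shows that the last integral is $(\phi(c_\alpha)+o(1))/\xi$ as $m\to\infty$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{biclique}]
Fix an integer $k_0\ge1/\alpha$. By Hoeffding's inequality and a union bound over $e^{o(N)}$ tuples,
\begin{equation}\label{eq:gram}
\frac{\tau^2}{\sigma^2}\sum_{i\in U(z_1)\cap\dots\cap U(z_k)}(A_i(z_j)-b)(A_i(z_l)-b)=\Theta_k^2\,\ind\{j=l\}+o_P(1)
\end{equation}
uniformly over $j,l\le k\le k_0$ and distinct $z_1,\dots,z_k$ in the list.

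(i) Suppose that $P(\cdot|C)$ is supported on $k$ assignments. For each such $z$, apply \eqref{eq:cond} to $y=Y_0+\tau A(z)$ and keep only the term of $z$. This gives $P(z|C)\,\E\varphi(z,Y_0+\tau A(z);C)\le\alpha$. Summing over $z$, the power given $C$ is at most $k\alpha$.

Next apply the proof of Theorem \ref{upper}(i) to the design $P(\cdot|C)$ and the outcomes on $U$. By \eqref{eq:gram}, the power given $C$ is at most
\begin{equation}\label{eq:NPC}
\Phi(\Theta_{\min\{k,k_0\}}-c_\alpha)+o_P(1),
\end{equation}
uniformly in $C$. Since $k_0\alpha\ge1$, the two bounds give (i).

(ii) Consider a biclique with $k\le k_0$ assignments. Its conditional design is uniform, so for each $y_U$ at most $\lfloor k\alpha\rfloor$ assignments have a p-value at most $\alpha$. We may take $U$ to be the set of all common units. Under the $k$ alternatives, $(y_U-(\mu+\tau b)\ind)/\sigma$ is Gaussian with identity covariance, and the Gram matrix of the $k$ means is \eqref{eq:gram}.

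Project onto the span of the means and choose suitable orthonormal coordinates. Up to $o_P(1)$ in total variation, we then observe $k$ independent standard normal variables, one of which is shifted by $\Theta_k$. The average power is maximized pointwise by rejecting for the $\lfloor k\alpha\rfloor$ assignments of largest likelihood. These correspond to the largest coordinates, so the maximum is $\Pcal(\Theta_k,k;\alpha)$ by \eqref{eq:YS}.

Bicliques with $k>k_0$ are covered by \eqref{eq:NPC}. Its main term tends to $\alpha$ as $k_0\to\infty$, while $\sup_k\Pcal(\Theta_k,k;\alpha)\ge\sup_k\lfloor k\alpha\rfloor/k=\alpha$. This proves the upper bound. For the lower bound, cut the list into blocks of size $k$ and use the likelihood as the test statistic. The leftover assignments have probability less than $k/m\to0$.
\end{proof}

\subsection{Lemmas}

For a function $F$ of the exposure of unit $i$, define its {\it nominal mean} by
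\[
\langle F\rangle_i=d_ib_iF(\abf)+d_i(1-b_i)F(\bbf)+(1-d_i)F(\cbf).
\]

\begin{lem}\label{lln}
Let $F_{li}:\{\abf,\bbf,\cbf\}\to[-1,1]$, and let $Z_1,\dots,Z_k$ be independent draws from $P$. Then
\[
\Bigl\|\frac1N\sum_i\prod_{l=1}^kF_{li}(f_i(Z_l))-\frac1N\sum_i\prod_{l=1}^k\langle F_{li}\rangle_i\Bigr\|_{L^2}\le4k\sqrt\kappa .
\]
\end{lem}

\begin{proof}
We have $\E(\bar A(Z)\cdot\bar A(Z'))^2=\sum_{i,j}(\E\bar A_i\bar A_j)^2$. So for $w\in[-2,2]^N$ the Cauchy--Schwarz inequality gives
\[
\E(w\cdot\bar A(Z)/N)^2\le4N^{-2}\sum_{i,j}|\E\bar A_i\bar A_j|\le4\kappa ,
\]
and likewise for $\bar B$. The case $k=1$ follows from
\[
F(f_i)-\langle F\rangle_i=\{F(\abf)-F(\cbf)\}\bar A_i+\{F(\bbf)-F(\cbf)\}\bar B_i .
\]
In general, replace the factors by their nominal means one at a time, conditioning on the other assignments.
\end{proof}

\begin{lem}\label{box}
Let $F$ be an array with $k\ge2$ arguments, and put $K=e^{\im tF}-e^{-t^2v/2}$. If $Q_1,\dots,Q_k\le P/\alpha'$ are probability measures, then
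\[
\int\Bigl|\int K\,dQ_k\Bigr|\,dQ_1\cdots dQ_{k-1}\le(\alpha')^{-k}D_t(F,v).
\]
The same holds for $k=1$ and $Q_1=P$.
\end{lem}

\begin{proof}
The case $k=1$ follows from the definition. For $k\ge2$, let $w=dQ_k/dP\le1/\alpha'$. Then
\[
\int\Bigl|\int K\,dQ_k\Bigr|^2dP^{k-1}=\E\bigl[w(Z_k)w(Z_k')K(Z_1,\dots,Z_k)\overline{K(Z_1,\dots,Z_k')}\bigr]\le(\alpha')^{-2}D_t(F,v)^2,
\]
where we integrated over $Z_1$ first. Apply the Cauchy--Schwarz inequality, and then change the first $k-1$ measures at a cost of $(\alpha')^{-(k-1)}$.
\end{proof}

The last two lemmas construct a least favorable distribution of the outcomes under $H_0$. We write $\Ncal$ for the standard Gaussian measure on any finite-dimensional Euclidean space.

\begin{lem}\label{dual}
Let $\Pi_1,\dots,\Pi_m$ be orthogonal projections on a finite-dimensional Euclidean space $\Hcal$. Let $\Hcal_1,\dots,\Hcal_m$ be mutually orthogonal subspaces, each invariant under every $\Pi_l$, such that $\Pi_j$ is the identity on $\Hcal_j$. Let $x^{(j)}\in\Hcal_j$ be unit vectors. Say that $g:\Rbb\to[0,\infty)$ \emph{can be hidden} if, for each $j$, there is a probability measure $\Lambda_j$ on $\Hcal_j$ such that
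\begin{enumerate}
\item[(a)] $\Lambda_j(dw)\ge g(\langle w,x^{(j)}\rangle)\,\Ncal(dw)$, and
\item[(b)] for each $l\ne j$, $\Pi_lw$ has the same law under $\Lambda_j$ as under $\Ncal$.
\end{enumerate}
Suppose that $0<s\le1$ and that every $g\ge0$ with $g*\phi_s\le1$ can be hidden. If $\varphi_j:\Hcal\to[0,1]$ depends only on $\Pi_jw$ and $m^{-1}\sum_j\varphi_j\le\alpha$ everywhere, then for $\Gbf\sim\Ncal$,
\[
m^{-1}\sum_j\E\varphi_j(\Gbf+\Theta x^{(j)})\le\Ecal(\Theta;s).
\]
\end{lem}

\begin{proof}
Put $\bar\varphi(t)=m^{-1}\sum_j\E[\varphi_j(\Gbf)\,|\,\langle\Gbf,x^{(j)}\rangle=t]\in[0,1]$. The quantity to be bounded is $\int\bar\varphi L\phi$.

Suppose that $g$ can be hidden. Draw the components of $w$ in $\Hcal_1,\dots,\Hcal_m$ independently from $\Lambda_1,\dots,\Lambda_m$, and the remaining component from $\Ncal$. The projection $\Pi_j$ acts on each component separately. By (a) and (b), the law of $\Pi_jw$ dominates $g(\langle w,x^{(j)}\rangle)$ times the law of $\Pi_j\Gbf$. Hence $\int\bar\varphi g\phi\le m^{-1}\sum_j\E\varphi_j(w)\le\alpha$. By scaling, every bounded $g\ge0$ satisfies
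\[
\int\bar\varphi g\phi\le\alpha\sup_t(g*\phi_s)(t)=\alpha\sup_\nu\int g\,(\nu*\phi_s).
\]

Fix $M>0$, and let $g$ range over the functions with $0\le g\le L\ind_{[-M,M]}$. For each of them,
\[
\int_{-M}^M\bar\varphi L\phi\le\sup_\nu J(g,\nu),\qquad J(g,\nu)=\int_{-M}^M\bigl\{(L-g)\phi+\alpha g\,(\nu*\phi_s)\bigr\}.
\]
The minimax theorem of \cite{Sion} allows us to exchange a minimum over a compact convex set with a supremum over a convex set, for a function that is affine and continuous in each variable. It applies here, with the weak topology of $L^2[-M,M]$ for $g$ and the total variation norm for $\nu$. Minimizing over $g$ pointwise, we get
\[
\int_{-M}^M\bar\varphi L\phi\le\sup_\nu\min_gJ(g,\nu)=\sup_\nu\int_{-M}^M\min\{\phi,\alpha\,\nu*\phi_s\}L\le\Ecal(\Theta;s).
\]
Let $M\to\infty$.
\end{proof}

\begin{lem}\label{cube}
Consider the $L^2$ space of functions of $m-1$ independent Bernoulli$(d)$ variables $o_l$, and let $\Pi_l$ be multiplication by $o_l$. Suppose that $d\le1/2$, $g\ge0$ and $g*\phi_{1-d}\le1$. Then there is a probability measure $\Lambda\ge g(\langle w,1\rangle)\Ncal(dw)$ on this space under which every $\Pi_lw$ has the same law as under $\Ncal$.
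\end{lem}

\begin{proof}
Let $u_l=o_l/\sqrt d$, which is a unit vector. Under $\Ncal$, the law of $\langle w,1\rangle$ given $\Pi_lw$ is $N(\sqrt d\langle w,u_l\rangle,1-d)$. So under $g(\langle w,1\rangle)\Ncal(dw)$, the density of $\Pi_lw$ relative to its Gaussian law is
\begin{equation}\label{eq:view}
\bar g(\langle w,u_l\rangle),\qquad\text{where }\bar g(t)=(g*\phi_{1-d})(\sqrt d\,t).
\end{equation}
This holds for every $d\in(0,1)$. We must add a single measure that supplies the missing density $1-\bar g\ge0$ for all $l$ at once.

We use the operator from the spectral proof of the weighted Erd\H os--Ko--Rado theorem in \cite{Friedgut}. Recall that $q=(1-d)/d$. On functions of one Bernoulli variable $o$, let $S_1$ have eigenvalue $1$ on the constants and $-1/q$ on the centered functions. Then $\langle o,S_1o\rangle=d^2-d(1-d)/q=0$. Therefore $S=S_1^{\otimes(m-1)}$ satisfies $\Pi_lS\Pi_l=0$ for every $l$. Put
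\[
\Sigma=\mathrm{Id}+qS-d^{-1}\,1\otimes1 ,
\]
where $u\otimes u$ denotes the operator $w\mapsto\langle w,u\rangle u$. On the constants, $\Sigma$ has eigenvalue $1+q-1/d=0$. On a product of $k\ge1$ distinct centered variables, it has eigenvalue $1+q(-1/q)^k$. This is nonnegative because $q\ge1$, which is the only use of $d\le1/2$. So $\Sigma$ is a covariance operator, and
\[
\Pi_l\Sigma\Pi_l=\Pi_l-u_l\otimes u_l .
\]

Let $\Lambda'$ be the image of $(1-\bar g(t))\phi(t)\,dt\times N(0,\Sigma)(dw')$ under the map $(t,w')\mapsto w=(t/\sqrt d)\,1+w'$. Then $\Pi_lw=tu_l+\Pi_lw'$, and $\Pi_lw'$ is standard Gaussian on the orthogonal complement of $u_l$ in the range of $\Pi_l$. Thus $\Pi_lw$ has relative density $1-\bar g(\langle w,u_l\rangle)$ under $\Lambda'$. The measure $\Lambda=g(\langle w,1\rangle)\Ncal+\Lambda'$ has the required properties.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aronow(2012)]{Aronow}
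Aronow, P. M. (2012). A general method for detecting interference between units in randomized experiments. {\it Sociological Methods \& Research}, 41, 3--16.

\bibitem[Aronow and Samii(2017)]{AS}
Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. {\it Annals of Applied Statistics}, 11, 1912--1947.

\bibitem[Athey et al.(2018)]{Athey}
Athey, S., Eckles, D. and Imbens, G. W. (2018). Exact p-values for network interference. {\it Journal of the American Statistical Association}, 113, 230--240.

\bibitem[Basse et al.(2019)]{Basse}
Basse, G. W., Feller, A. and Toulis, P. (2019). Randomization tests of causal effects under interference. {\it Biometrika}, 106, 487--494.

\bibitem[Chung et al.(1989)]{CGW}
Chung, F. R. K., Graham, R. L. and Wilson, R. M. (1989). Quasi-random graphs. {\it Combinatorica}, 9, 345--362.

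\bibitem[Fischer et al.(2002)]{Fischer}
Fischer, E., Lehman, E., Newman, I., Raskhodnikova, S., Rubinfeld, R. and Samorodnitsky, A. (2002). Monotonicity testing over general poset domains. In {\it Proceedings of the 34th ACM Symposium on Theory of Computing}, 474--483.

\bibitem[Fox et al.(2017)]{FHS}
Fox, J., Huang, H. and Sudakov, B. (2017). On graphs decomposable into induced matchings of linear sizes. {\it Bulletin of the London Mathematical Society}, 49, 45--57.

\bibitem[Friedgut(2008)]{Friedgut}
Friedgut, E. (2008). On the measure of intersecting families, uniqueness and stability. {\it Combinatorica}, 28, 503--528.

\bibitem[Gao et al.(2026)]{Gao}
Gao, C., Harshaw, C., S\"avje, F. and Wang, Y. (2026). On the impossibility of specification testing of interference models based on exposure mappings. arXiv:2605.09726.

\bibitem[Guo et al.(2026)]{Guo}
Guo, W., Toulis, P. and Wang, Y. (2026). Finite-sample valid permutation inference under multi-way clustering. arXiv:2601.08610.

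\bibitem[Kandiros et al.(2026)]{Kandiros}
Kandiros, V., Harshaw, C. and S\"avje, F. (2026). A design-based minimax theory for network experiments. arXiv:2608.04909.

\bibitem[Krieger et al.(2020)]{Krieger}
Krieger, A. M., Azriel, D., Sklar, M. and Kapelner, A. (2020). Improving the power of the randomization test. arXiv:2008.05980.

\bibitem[Polyanskiy et al.(2017)]{PSW}
Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. In {\it Proceedings of the 30th Conference on Learning Theory}.

\bibitem[Puelz et al.(2022)]{Puelz}
Puelz, D., Basse, G., Feller, A. and Toulis, P. (2022). A graph-theoretic approach to randomization tests of causal effects under general interference. {\it Journal of the Royal Statistical Society, Series B}, 84, 174--204.

\bibitem[Ramdas and Manole(2023)]{Ramdas}
Ramdas, A. and Manole, T. (2023). Randomized and exchangeable improvements of Markov's, Chebyshev's and Chernoff's inequalities. arXiv:2304.02611.

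\bibitem[Sion(1958)]{Sion}
Sion, M. (1958). On general minimax theorems. {\it Pacific Journal of Mathematics}, 8, 171--176.

\bibitem[Tiwari and Basu(2026)]{Tiwari}
Tiwari, S. and Basu, P. (2026). Randomization tests for model specification in causal inference under network interference. arXiv:2608.22890.

\bibitem[Yanagi and Sei(2022)]{YS}
Yanagi, M. and Sei, T. (2022). Improving randomization tests under interference based on power analysis. arXiv:2203.10469.

\bibitem[Zhong(2024)]{Zhong}
Zhong, L. (2024). Unconditional randomization tests for interference. arXiv:2409.09243.

\end{thebibliography}

\end{document}
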